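# Differential Privacy at the Price of the Observable Diameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Levy et al. showed that a mean can be estimated privately with error proportional to the concentration radius of the data rather than their range. We prove a form of this principle for arbitrary algorithms and metric spaces, with a much smaller radius. Suppose that an algorithm loses at most $L$ units of privacy per unit of distance that a data point moves. Suppose also that each fixed 1-Lipschitz function of a data point is concentrated within $\tau$. We turn the algorithm into one that is $O(L\tau)$-differentially private against *arbitrary* replacements, with essentially the same output distribution and an additive number of extra users. The points may be far more than $\tau$ apart. A lower bound, valid on every metric probability space, shows that this observable radius is the right parameter. We also give a conversion for interactive mechanisms, with overhead polylogarithmic in the number of rounds. As a result, the $\sqrt m$ saving from $m$ samples per user holds for every pure item-level private algorithm even when the data are heterogeneous and dependent. For i.i.d. data, it holds for every interactive item-level private mechanism.

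## 1 Introduction

Differential privacy (DP) [11] requires an algorithm to hide the replacement of one participant's data by anything else. Standard mechanisms therefore pay for the diameter of the data space. When a user contributes $m$ samples, the Hamming diameter is $m$, and paying for it cancels the benefit of the additional samples in the privacy cost.

Levy et al. [22] avoid this cost for averages. They locate a small ball containing the users' averages, clip to it, and add noise proportional to its radius. Applying this estimator to adaptively chosen queries gives privacy costs of order $1/\sqrt m$ for several learning tasks, provided the users have almost identical distributions. This raises a general question: what property of the data determines the cost of protecting a whole user, for an arbitrary algorithm?

The radius of an enclosing ball is too large to be the answer. Two independent strings of $m$ random bits differ in about $m/2$ positions, and two standard Gaussian vectors in $\mathbb R^d$ are about $\sqrt{2d}$ apart. However, any *fixed* 1-Lipschitz function fluctuates by only $O(\sqrt m)$ on the first space and $O(1)$ on the second. Gromov [15] calls this smaller scale the *observable diameter*. We show that it determines the cost of privacy. Since there is no small ball to clip to, we Winsorize the likelihood of each possible output instead of the data.

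### 1.1 Contributions and Related Work

**From metric privacy to differential privacy (Section 3).** Metric privacy [7] is a relaxation of DP in which the guarantee degrades with distance; see [20] for a user-level variant. Theorem 1 converts any $L$-metric-private algorithm into an $(\varepsilon,\delta)$-DP algorithm with $\varepsilon=O(L\tau)$, where $\tau$ is the observable radius. It uses $O(\log(1/\delta)/\varepsilon)$ extra users, and $\varepsilon$ has no further dependence on $\delta$ or the dimension. A variant gives pure DP. Theorem 2 is the corresponding lower bound.

The closest earlier result is the reduction of Ghazi et al. [14]. It treats non-interactive algorithms, the Hamming metric and i.i.d. samples. It produces approximate user-level DP from item-level privacy with parameter $\varepsilon^2/(\log(1/\delta)\sqrt{m\log(m/\delta)})$. Their input algorithm may be approximately private. In general metric spaces this cannot be allowed (Remark 1).

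**Adaptively chosen queries (Section 4).** Theorem 3 gives a conversion for interactive mechanisms. A single test of the dataset, as in [14], does not suffice here, because the analyst can later aim a query at one user. Earlier adaptive results [2, 22] concern particular mean estimators. We know of no previous general reduction in the interactive central model.

**Heterogeneous, dependent and high-dimensional data (Section 5).** For users with heterogeneity $\Delta$ and mixing time $t_{\rm mix}$, protecting a user costs a factor $\tilde O(m\Delta+\sqrt{m\,t_{\rm mix}})$ over pure item-level privacy. Thus heterogeneity $\Delta\le1/\sqrt m$ is free, whereas the reduction in [22] needs $\Delta\ll1/(mn)$. Earlier work treats specific tasks, such as heterogeneous mean estimation [8] and learning Markov chains [17].

**Earlier ideas that we use.** Applying concentration to the log-likelihood of a fixed output appears in [9, 14], and extending private densities one output at a time appears in [6]. Stability under deletions is used in [14, 21]. Envelopes over deletions are used to release numerical statistics in [1, 13, 23]. We also use propose-test-release [10] and the sparse vector technique [12]. Lemma 1 adapts the standard greedy removal of non-expanding sets from a graph.

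## 2 Preliminaries

**Notation.** Each user holds a point of a separable metric space $(\mathcal X,\rho)$. We write $x^n=(x_1,\dots,x_n)$. For an injection $\pi:[n]\to[N]$, let $x_\pi=(x_{\pi(1)},\dots,x_{\pi(n)})$. We say that $\pi$ *avoids* $R\subseteq[N]$ if its image is disjoint from $R$. The distance $\|\mathsf A(x)-\mathsf A'(x')\|_{\rm TV}$ is between output distributions on fixed inputs. The letters $c,C$ denote positive universal constants.

**Definition 1 (Differential privacy).** An algorithm $\mathsf A$ is $(\varepsilon,\delta)$-DP if
$$\mathbb P(\mathsf A(x)\in O)\le e^\varepsilon\,\mathbb P(\mathsf A(x')\in O)+\delta$$
for all events $O$ and all $x,x'$ that differ in one user's data. The guarantee is *pure* if $\delta=0$.

**Definition 2 (Metric privacy).** An algorithm $\mathsf A:\mathcal X^n\to\mathcal Y$ is $L$-metric-private if, for all $x,x',O$,
$$\mathbb P(\mathsf A(x)\in O)\le e^{L\sum_i\rho(x_i,x_i')}\,\mathbb P(\mathsf A(x')\in O).$$

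If $\mathcal X=\mathcal Z^m$ with $\mathcal Z$ countable and $\rho$ the Hamming distance, Definition 1 is user-level DP and Definition 2 is pure item-level $L$-DP.

A metric-private algorithm has densities $p(y\mid x)$ with respect to a common measure, written $dy$. We choose them so that $\log p(y\mid\cdot)$ is $L$-Lipschitz in each coordinate for every $y$. To do this, choose densities on a countable dense set of inputs, discard a null set of outputs, and extend by continuity. Define
$$\bar p(y)=\sup_x p(y\mid x),\qquad \Lambda=\log\int\bar p(y)\,dy .$$
For finite output spaces, $\Lambda\le\log|\mathcal Y|$.

**Distributional assumptions.** Privacy will hold on all inputs. Utility uses the following condition.

**Definition 3 (Weak concentration).** Let $\tau,\gamma>0$. Independent random points $X_1,\dots,X_N$ are *$(\tau,\gamma)$-weakly concentrated* if, for every 1-Lipschitz $f:\mathcal X\to\mathbb R$, there is a number $c_f$ such that
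$$\mathbb P(|f(X_i)-c_f|>\tau)\le\gamma\qquad\text{for all }i.$$
The *observable radius* $\tau_\mu(\gamma)$ of a distribution $\mu$ is the infimum of such $\tau$ for samples from $\mu$.

The points need not be identically distributed. Concentration in a ball around $x_0$, as assumed in [22], implies this condition with $c_f=f(x_0)$. For the standard Gaussian and $\gamma\le1/2$, we have $\tau_\mu(\gamma)=\Theta(\sqrt{\log(1/\gamma)})$ in every dimension.

## 3 From Metric Privacy to Differential Privacy

### 3.1 Upper bound: Winsorizing the likelihood

We use $N=n+r$ users and call the last $r$ of them *spares*. An *assignment* is an injection $\pi:[n]\to[N]$ such that each $\pi(i)$ is either $i$ or a spare. Let $|\pi|$ be the number of spares it uses. For $R\subseteq[N]$ with $|R|\le r$, and parameters $\lambda>0$ and $k\le r$, define
$$V_R(y;x)=\min_{\pi\text{ avoids }R}e^{\lambda|\pi|}p(y\mid x_\pi),\qquad W(y;x)=\max_{|R|\le k}e^{-3\lambda|R|}V_R(y;x).$$
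The minimum stops a few users from making $y$ unusually likely. The maximum stops a few users from making it unusually unlikely. Also define
$$p_-(y;x)=\min_\pi e^{\lambda|\pi|}p(y\mid x_\pi),\qquad p_+(y;x)=\max_\pi e^{-\lambda|\pi|}p(y\mid x_\pi),$$
and let $g(x)=\int(p_+-p_-)\,dy$. Let $D(x)$ be the least number of users whose data must change to obtain a dataset with $g<1/2$.

> **Algorithm 1: Winsorized likelihood.** Set $\lambda=\varepsilon/7$.
>
> *Approximate version.* Set $k=20\lceil\log(1/\delta)/\lambda\rceil$ and $r=2k$. If $D(x)+\mathrm{Lap}(1/\lambda)>k/20$, return $\bot$. Otherwise sample $y$ with density proportional to $W(y;x)$.
>
> *Pure version.* Set $k=r=\lceil(\Lambda+\log(2/\beta))/(2\lambda)\rceil$. Sample $y$ with density proportional to $\max\{W(y;x),e^{-2\lambda k}\bar p(y)\}$.

**Theorem 1.** *Let $\mathsf A:\mathcal X^n\to\mathcal Y$ be $L$-metric-private. Let $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$ and $\beta\in(0,1)$, and let $\mathsf A'$ be Algorithm 1.*

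1. *The approximate version is $(\varepsilon,\delta)$-DP and uses $N=n+O(\log(1/\delta)/\varepsilon)$ users.*
2. *If $\Lambda<\infty$, the pure version is $\varepsilon$-DP and uses $N=n+O((\Lambda+\log(2/\beta))/\varepsilon)$ users.*

*Suppose that $X^N$ is $(\tau,\gamma)$-weakly concentrated, with $224L\tau\le\varepsilon$ and $\gamma\le(\beta/(10N))^2$. Then*
$$\mathbb E\,\|\mathsf A'(X^N)-\mathsf A(X^n)\|_{\rm TV}\le\beta+\delta ,$$
*where the term $\delta$ is absent for the pure version.*

The joint law of the data and the output is preserved. Hence every high-probability guarantee of $\mathsf A$, empirical or population, passes to $\mathsf A'$. The algorithm does not need to know $\tau$.

The proof is in Appendix A. Its main estimate is that, after discarding a rare part of each user's distribution, replacing $j$ users by spares causes privacy loss above $\lambda j$ with probability at most $\gamma^j$. This pays for a union bound over all assignments. No union bound over outputs is needed, which is why the dimension does not appear.

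**Remark 1 (The input guarantee must be pure).** Let $X_i\sim\mathsf N(0,I_d)$ and $\mathsf A(x)=x_1+\mathsf N(0,s^2I_d)$. For a suitable $s$ independent of $d$, this algorithm hides moves of length $\tau$ with any prescribed approximate-DP parameters. If an $(\varepsilon,\delta)$-DP algorithm approximated it with expected total variation error $\beta$, then resampling $X_1$ would change $\mathsf A(X)$ by at most $2\beta+\varepsilon+\delta$ in expected total variation. But that change tends to $1$ as $d\to\infty$.

### 3.2 Lower bound: the observable radius is necessary

Let $\mathcal P(\mu)$ be the set of distributions with density at most 2 with respect to $\mu$. Every $P\in\mathcal P(\mu)$ satisfies $\tau_P(2\gamma)\le\tau_\mu(\gamma)$.

**Theorem 2.** *Let $\mu$ be any distribution on $\mathcal X$, and let $\delta\le\varepsilon\le10^{-3}$. Suppose that*
$$L\,\tau_\mu\big(1/(\varepsilon n)\big)>240\,\varepsilon .$$
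*Then there is an $L$-metric-private $\mathsf A:\mathcal X^n\to\{0,1\}$ with the following property. For every $(\varepsilon,\delta)$-DP algorithm $\mathsf A'$ using at most $2n$ users, there is a $P\in\mathcal P(\mu)$ such that the output laws of $\mathsf A$ and $\mathsf A'$ on i.i.d. samples from $P$ are more than $1/3$ apart in total variation.*

Let $L^*$ be the supremum of those $L$ for which every $L$-metric-private algorithm can be simulated in this sense, within distance $1/3$ throughout $\mathcal P(\mu)$. For $0<\delta\le\varepsilon\le10^{-3}$ and $n\ge C\log(1/\delta)/\varepsilon$, the two theorems give
$$\frac{\varepsilon}{224\,\tau_\mu(c/n^2)}\ \le\ L^*\ \le\ \frac{240\,\varepsilon}{\tau_\mu(1/(\varepsilon n))}.$$
The bounds differ only in constants and the tail probability. If $\tau_\mu(\gamma)$ grows as a power of $\log(1/\gamma)$ and $\varepsilon n\ge n^{0.1}$, they match up to a constant factor.

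## 4 Answering Adaptively Chosen Queries

An interactive mechanism receives a query and returns an answer in each of $T$ rounds. We assume a countable set of answers. The mechanism is private if its transcript is private against every analyst. For utility, the analyst has access to the data only through the answers.

For a history $h=(q_1,y_1,\dots,q_t,y_t)$, let $p(h\mid x)$ be the probability that $\mathsf A(x)$ gives these answers to these queries. A nonnegative function $U$ on histories is a *subflow* if $\sum_yU(hqy)\le U(h)$ for all $h,q$. It is a *flow* if equality always holds. In particular, $p(\cdot\mid x)$ is a flow. Set
$$k=\lceil4\log(20T/\delta)\rceil,\qquad\lambda=\frac1{6000k^2},\qquad J=\frac{5k}\lambda,\qquad N_0=n+J+\frac{3n}\lambda .$$
Let $\Pi$ be the set of all injections $[n]\to[N_0]$. In this section, define
$$F_R(h;x)=\frac1{|\Pi|}\sum_{\pi\in\Pi\text{ avoids }R}p(h\mid x_\pi),$$
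$$G_j(h;x)=\min_{|R|\le j}e^{\lambda|R|}F_R(h;x),\qquad W=\sum_{j=0}^Ja_jG_j,$$
where the weights $a_j\propto e^{\lambda j}$ sum to one. A minimum of flows is a subflow, so $W$ is a subflow.

> **Algorithm 2: Interactive Winsorization.** Keep a uniformly random set of $N_0$ out of $N=\lceil2N_0/\varepsilon\rceil$ users, and call their data $x$. Execute $\mathsf{Run}(W(\cdot\,;x))$.
>
> $\mathsf{Run}(U)$: Draw independent $\xi_0,\dots,\xi_T\sim\mathrm{Lap}(1)$ and set $H_0=0$. In round $t$, with history $h$ and query $q$:
> 1. Set $\kappa_t=\sum_yU(hqy)/U(h)$ and $H_t=H_{t-1}+\log(1/\kappa_t)$.
> 2. If $H_t+\xi_t>k/2+\xi_0$, halt.
> 3. Otherwise answer $y$ with probability proportional to $U(hqy)$.

**Theorem 3.** *Let $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. For every $T$-round mechanism $\mathsf A$ on $n$ users, Algorithm 2 is $(\varepsilon,\delta)$-DP and uses*
$$N=O\!\left(\frac{(n+\log(T/\delta))\log^2(T/\delta)}{\varepsilon}\right)$$
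*users. Suppose in addition that one of the following holds.*

- *(a) $\mathsf A$ is $L$-metric-private and $X^N$ is $(\tau,\gamma)$-weakly concentrated, with $32L\tau\le1$ and $\gamma\le(\delta/(NT))^C$.*
- *(b) Each user holds $m$ i.i.d. samples from a common distribution. The mechanism $\mathsf A$ has finitely many possible answers and is item-level $(\varepsilon_0,\gamma)$-DP, with $\varepsilon_0\le c/\sqrt{m\log(1/\gamma)}$ and $\gamma\le(\delta/(mNT))^C$.*

*Then, for every analyst, the transcript is within expected total variation distance $\delta$ of the transcript of $\mathsf A$ on a uniformly random $n$-tuple of distinct users.*

The proof is in Appendix B. The difficulty is that $\mathsf{Run}$ renormalizes in every round, and each normalizing constant depends on the data. We use a supermartingale to show that the *cumulative* normalization $H_t$ is nearly the same on neighboring datasets until the mechanism halts.

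## 5 Learning with Heterogeneous, Dependent and High-Dimensional Data

**Heterogeneous and dependent users.** Suppose that users are independent and that each holds $m$ steps of a Markov chain on $\mathcal Z$ with mixing time at most $t_{\rm mix}$. The chains may differ between users. Suppose also that each user's string can be coupled with a string from one reference law $Q$ so that their expected Hamming distance is at most $m\Delta$. The model of [22], in which user $u$ samples i.i.d. from $P_u$ and $\|P_u-P_0\|_{\rm TV}\le\Delta$, is a special case with $t_{\rm mix}=1$.

**Corollary 1.** *In this setting, the conclusion of Theorem 1 holds for every pure item-level $\varepsilon_0$-DP algorithm with*
$$\varepsilon_0\le\frac{c\,\varepsilon}{m\Delta+\sqrt{m\,t_{\rm mix}\log(2N/\beta)}} .$$

*Proof.* For a 1-Lipschitz $f$, Paulin's inequality [24] gives
$$\mathbb P(|f(X_u)-\mathbb Ef(X_u)|\ge s)\le2e^{-2s^2/(9mt_{\rm mix})}.$$
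The coupling gives $|\mathbb Ef(X_u)-\mathbb E_Qf|\le m\Delta$. Take $c_f=\mathbb E_Qf$. ∎

For example, take the exponential mechanism for $K$ hypotheses with losses in $[0,B]$, in the model of [22]. We obtain pure user-level DP with $N=n+O(\log(K/\beta)/\varepsilon)$ users. With probability $1-3\beta$, the excess risk on $\frac1n\sum_{u\le n}P_u$ is
$$O\!\left(B\sqrt{\frac{\log(K/\beta)}{nm}}+\frac{B\log(K/\beta)}{\varepsilon n}\Big(\Delta+\sqrt{\tfrac{\log(2N/\beta)}m}\Big)\right).$$
Passing to the risk on an individual $P_u$ adds at most $4B\Delta$. The heterogeneity penalty in [22] is $B(mn+2)\Delta$.

**Lipschitz statistics of log-concave data.** The following bound has no dependence on the dimension of the data.

**Corollary 2.** *Let the $X_i\in\mathbb R^d$ be i.i.d. and log-concave, with covariance at most $\sigma^2I$. Let $\phi$ take values in an $\ell$-dimensional normed space and satisfy*
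$$\|\phi(x)-\phi(x')\|\le\frac1n\sum_i\|x_i-x_i'\|_2.$$
*There is an $(\varepsilon,\delta)$-DP algorithm on $N=n+O(\log(1/\delta)/\varepsilon)$ users that, with probability $1-2\beta-\delta$, estimates $\phi(X^n)$ with error*
$$O\!\left(\frac{\sigma(\ell+\log(1/\beta))\log(2N/\beta)}{\varepsilon n}\right).$$

*Proof.* By the Kannan–Lovász–Simonovits theorem [5, Theorem 1.1], the law of $X_i$ has Poincaré constant at most $C\sigma^2$. By [16], 1-Lipschitz functions then have tails $Ce^{-cs/\sigma}$, so we may take $\tau=C\sigma\log(2N/\beta)$. The density proportional to $e^{-Ln\|y-\phi(x)\|}$ [19] is $L$-metric-private. Its error has a Gamma distribution with shape $\ell$ and scale $1/(Ln)$. Apply Theorem 1 with $L=\varepsilon/(224\tau)$. ∎

**Interactive learning.** The square-root saving also holds for interactive tasks.

**Corollary 3.** *Let a $T$-round mechanism with finitely many answers use $S$ i.i.d. samples and be item-level $(1,\gamma)$-DP, where $\gamma=(\varepsilon\delta/(2mST))^C$. Its transcript law can be simulated within total variation distance $\delta$, under user-level $(\varepsilon,\delta)$-DP, using*
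$$\frac{1+S/\sqrt m}{\varepsilon}\cdot\mathrm{polylog}\frac{2mST}{\varepsilon\delta}$$
*users with $m$ samples each.*

*Proof.* Let $\varepsilon_0=c/\sqrt{m\log(1/\gamma)}$ and $n=\lceil2S/(\varepsilon_0m)\rceil$. Running the mechanism on a random $S$-subset of $nm$ items is $(\varepsilon_0,\gamma)$-DP [3]. Apply Theorem 3(b). ∎

For example, private multiplicative weights [18] and the transfer theorem of [4] answer $T$ adaptive statistical queries on a finite $\mathcal Z$ to population error $\alpha$ with $S=\tilde O(\sqrt{\log|\mathcal Z|}/\alpha^3)$. Thus
$$\tilde O\Big(\varepsilon^{-1}\big(1+\alpha^{-3}\sqrt{\log|\mathcal Z|/m}\big)\Big)$$
users suffice, with polylogarithmic dependence on $T$. The adaptive result of [22] needs $\tilde\Omega(\sqrt T/\varepsilon)$ users and uniform concentration over the query class.

## Discussion

Our conversions are information-theoretic. They evaluate output probabilities on many subsamples and are not efficient in general. Two quantitative questions also remain. Theorems 1 and 2 evaluate the observable radius at different tail probabilities, which matters for heavy-tailed data. Theorem 3 multiplies the number of users by $\log^2(T/\delta)/\varepsilon$, and we do not know whether an additive overhead is possible under interaction.

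## References

1. M. Afzali, H. Ashtiani, A. Smith. Private evaluation of high-dimensional functions. arXiv:2610.24477.
2. H. Asi, D. Liu. User-level differentially private stochastic convex optimization: efficient algorithms with optimal rates. arXiv:2311.03797.
3. B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling. NeurIPS 2018.
4. R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC 2016.
5. P. Bizeul, B. Klartag, J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.
6. C. Borgs, J. Chayes, A. Smith, I. Zadik. Private algorithms can always be extended. Preprint, 2018.
7. K. Chatzikokolakis, M. Andrés, N. Bordenabe, C. Palamidessi. Broadening the scope of differential privacy using metrics. PETS 2013.
8. R. Cummings, V. Feldman, A. McMillan, K. Talwar. Mean estimation with user-level privacy under data heterogeneity. NeurIPS 2022.
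9. R. Cummings, K. Ligett, K. Nissim, A. Roth, Z. S. Wu. Adaptive learning with robust generalization guarantees. COLT 2016.
10. C. Dwork, J. Lei. Differential privacy and robust statistics. STOC 2009.
11. C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
12. C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
13. J. Fang, W. Dong, K. Yi. Shifted inverse: a general mechanism for monotonic functions under user differential privacy. CCS 2022.
14. B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, C. Zhang. User-level differential privacy with few examples per user. arXiv:2309.12500.
15. M. Gromov. *Metric Structures for Riemannian and Non-Riemannian Spaces*. 1999.
16. M. Gromov, V. Milman. A topological application of the isoperimetric inequality. Amer. J. Math., 1983.
17. D. Gupta, C. Guzmán, E. Ullah. Differentially private learning of Markov chains. arXiv:2610.19335.
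18. M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.
19. M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
20. J. Imola, A. Roy Chowdhury, K. Chaudhuri. Metric differential privacy at the user-level via the earth mover's distance. arXiv:2405.02665.
21. N. Kohli, P. Laskowski. Differential privacy for black-box statistical analyses. PoPETs 2023.
22. D. Levy, Z. Sun, K. Amin, S. Kale, A. Kulesza, M. Mohri, A. T. Suresh. Learning with user-level privacy. arXiv:2102.11845.
23. E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. STOC 2025.
24. D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. Electron. J. Probab., 2015.

## A Proofs for Section 3

### A.1 Concentration of the privacy loss

Definition 3 controls only one quantile. We first show that it gives exponential tails after a small change in the distributions.

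**Lemma 1.** *Let $X^N$ be $(\tau,\gamma)$-weakly concentrated with $\gamma\le1/100$, and set $\theta=\log(1/\gamma)/(12\tau)$. There are independent $\tilde X_i$, with laws within total variation distance $\sqrt\gamma$ of those of $X_i$, such that for every 1-Lipschitz $f$ and every $i$,*
$$\mathbb E\,e^{\pm\theta(f(\tilde X_i)-c_f)}\le e^{2\theta\tau}.$$

*Proof.* Let $\mu$ be the law of $X_i$. For a Borel set $B$, write $B^+=\{x:\rho(x,B)<3\tau\}$. If $\mu(B)>\gamma$, then $f=\rho(\cdot,B)$ must have $|c_f|\le\tau$. Hence
$$\mu(B)>\gamma\quad\Longrightarrow\quad\mu(B^+)\ge1-\gamma.\tag{1}$$

Set $M=\gamma^{-1/2}$. Let $\mathcal U$ be the family of Borel sets $U$ with $\mu(U)\le\gamma$ and $\mu(U^+)\le M\mu(U)$. It contains $\emptyset$ and is closed under increasing countable unions.

Starting from $U_0=\emptyset$, choose $U_j\supseteq U_{j-1}$ in $\mathcal U$ with measure within $1/j$ of the supremum over such choices. Then $U=\bigcup_jU_j$ belongs to $\mathcal U$, and no superset of $U$ in $\mathcal U$ has larger measure. Put $G=\mathcal X\setminus U^+$, so that $\mu(G)\ge1-\sqrt\gamma$. We claim that
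$$\mu(B^+\cap G)\ge M\mu(B)\qquad\text{for all Borel }B\subseteq G\text{ with }\mu(B)\le\gamma.\tag{2}$$
If this fails, then $\mu(B)>0$ and
$$\mu((U\cup B)^+)=\mu(U^+)+\mu(B^+\cap G)\le M\mu(U\cup B)\le2\sqrt\gamma<1-\gamma .$$
By (1), $\mu(U\cup B)\le\gamma$. Thus $U\cup B\in\mathcal U$, a contradiction.

Give $\tilde X_i$ the law $\mu(\cdot\mid G)$. For a 1-Lipschitz $f$, let $B_j=G\cap\{f-c_f>(3j+1)\tau\}$. Then $\mu(B_j)\le\gamma$ and $B_{j+1}^+\cap G\subseteq B_j$. By (2), $\mu(B_j)\le\gamma M^{-j}$. Since $e^{3\theta\tau}=\sqrt M$,
$$\mathbb E\,e^{\theta(f(\tilde X_i)-c_f)}\le e^{\theta\tau}\Big(1+\frac{\gamma}{\mu(G)}\sum_{j\ge0}M^{-j}M^{(j+1)/2}\Big)\le1.06\,e^{\theta\tau}\le e^{2\theta\tau}.$$
The same argument applies to $-f$ with center $-c_f$. ∎

**Lemma 2.** *Let $\tilde X$ be as in Lemma 1, let $\mathsf A$ be $L$-metric-private, and let $32L\tau\le\lambda\le1$. Suppose that injections $\pi,\pi'$ differ in $j$ positions, and that the $2j$ users in those positions are distinct. Then*
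$$\mathbb E\int p(y\mid\tilde X_\pi)\,\mathbf 1\{p(y\mid\tilde X_\pi)>e^{\lambda j}p(y\mid\tilde X_{\pi'})\}\,dy\le\gamma^j .$$

*Proof.* Let $Y,Y'\in\mathcal X^j$ be the data in the differing positions. We first show that, if $f:\mathcal X^j\to\mathbb R$ is 1-Lipschitz in each coordinate, then
$$\mathbb E e^{\theta f(Y)}\;\mathbb E e^{-\theta f(Y')}\le e^{4\theta\tau j}.\tag{3}$$
The case $j=0$ is trivial. For $j\ge1$ and $z\in\mathcal X^{j-1}$, put $f_1(z)=\theta^{-1}\log\mathbb Ee^{\theta f(z,Y_j)}$. This function is again 1-Lipschitz in each coordinate. Applying Lemma 1 to $f(z,\cdot)$ gives
$$\mathbb Ee^{-\theta f(z,Y_j')}\le e^{4\theta\tau}e^{-\theta f_1(z)}.$$
Now (3) follows by applying the induction hypothesis to $f_1$.

Fix $y$ and condition on the data in the common positions. Write $P=p(y\mid\tilde X_\pi)$ and $P'=p(y\mid\tilde X_{\pi'})$. These variables are conditionally independent. Let $s=\theta/L\ge2$. Applying (3) to $L^{-1}\log p(y\mid\cdot)$ gives $\mathbb EP^s\,\mathbb E(P')^{-s}\le e^{4\theta\tau j}$. By the power mean inequality,
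$$\mathbb E[P^s(P')^{1-s}]\le\mathbb EP^s\big(\mathbb E(P')^{-s}\big)^{1-1/s}\le e^{4\theta\tau j}\big(\mathbb E(P')^{-s}\big)^{-1/s}\le e^{4\theta\tau j}\,\mathbb EP'.$$
Also,
$$P\,\mathbf 1\{P>e^{\lambda j}P'\}\le e^{-(s-1)\lambda j}P^s(P')^{1-s},$$
and $(s-1)\lambda\ge16\theta\tau$. The conditional expectation of the integrand is therefore at most $e^{-12\theta\tau j}\,\mathbb EP'=\gamma^j\,\mathbb EP'$. Integrate over $y$ and remove the conditioning. ∎

### A.2 Proof of Theorem 1

**Basic properties.** The function $g$ is continuous and vanishes on constant datasets. Thus $D$ is finite, its sublevel sets are open, and it changes by at most one between neighbors.

For $|R|\le r$, some assignment avoids $R$ and has $|\pi|=|R\cap[n]|\le|R|$. Hence
$$V_R\le e^{2\lambda|R|}p_+\qquad\text{and}\qquad V_R\le e^{\lambda|R|}\bar p.\tag{4}$$
Since $V_\emptyset=p_-$, both $W(y;x)$ and $p(y\mid x^n)$ lie between $p_-$ and $p_+$. It follows that
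$$\int|W(y;x)-p(y\mid x^n)|\,dy\le g(x).\tag{5}$$

The function $V_R$ increases with $R$ and does not depend on the data of users in $R$. If $x,x'$ differ only at user $u$ and $|R|<k$, then $V_R(y;x)\le V_{R\cup\{u\}}(y;x')$. Therefore
$$W(y;x)\le\max\{e^{3\lambda}W(y;x'),\ \partial W(y;x)\},\qquad\partial W:=e^{-3\lambda k}\max_{|R|=k}V_R.\tag{6}$$

**Privacy of the pure version.** By (4), $\partial W\le e^{-2\lambda k}\bar p$. By (6), the function $\max\{W,e^{-2\lambda k}\bar p\}$ changes by a factor of at most $e^{3\lambda}$ between neighbors. So does its integral. The algorithm is $6\lambda$-DP.

**Privacy of the approximate version.** Write $w(x)=\int W(y;x)\,dy$. Suppose that $j=D(x)\le k/10$. Choose $x^*$ with $g(x^*)<1/2$ that differs from $x$ on a set $S$ of size $j$. Then
$$W(y;x)\ge e^{-3\lambda j}V_S(y;x^*)\ge e^{-3\lambda j}p_-(y;x^*).$$
Using $V_R(y;x)\le V_{R\cup S}(y;x^*)$ and (4), we also have
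$$\partial W(y;x)\le e^{-\lambda k+2\lambda j}p_+(y;x^*).$$
At $x^*$, we have $\int p_->1/2$ and $\int p_+<3/2$. Thus
$$\int\partial W(y;x)\,dy\le3e^{-\lambda k+5\lambda j}w(x)\le b\,w(x),\qquad b:=3\delta^{10}.$$

Let $x,x'$ be neighbors with $D(x),D(x')\le k/10$, and let $Q_x$ have density $W(\cdot\,;x)/w(x)$. Integrating (6) with $x,x'$ exchanged gives $(1-b)w(x')\le e^{3\lambda}w(x)$. Integrating (6) over an event $O$ then gives $(1-b)Q_x(O)\le e^{6\lambda}Q_{x'}(O)+b$. Hence
$$Q_x(O)\le e^{6\lambda}Q_{x'}(O)+2b .$$
The test is $\lambda$-DP and $2b\le\delta$, so the $(7\lambda,\delta)$ inequality holds for this pair.

For any other neighboring pair, both values of $D$ are at least $k/10$. Each run then returns $\bot$ except with probability $\frac12e^{-\lambda k/20}\le\delta/2$, and the inequality again holds.

**Utility.** There are at most $(nr)^j\le(N^2/4)^j$ assignments with $|\pi|=j$. Write $p=p(y\mid x^n)$ and $p_\pi=p(y\mid x_\pi)$. Then
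$$p_+-p_-\le\sum_{|\pi|\ge1}\Big(p\,\mathbf 1\{p>e^{\lambda|\pi|}p_\pi\}+p_\pi\mathbf 1\{p_\pi>e^{\lambda|\pi|}p\}\Big).$$
Since $32L\tau\le\lambda$, Lemma 2 gives
$$\mathbb Eg(\tilde X)\le2\sum_{j\ge1}(N^2\gamma/4)^j\le N^2\gamma.$$

If a nonnegative function is within $\eta$ of a probability density in $L^1$, its normalization is within $\eta$ of that density in total variation. By (5), the error of the pure version on $x$ is at most
$$g(x)+e^{\Lambda-2\lambda k}\le g(x)+\beta/2.$$
For the approximate version, the error is at most $g(x)+\delta/2$ when $g(x)<1/2$. Otherwise it is at most $1\le2g(x)$.

Replacing $\tilde X$ by $X$ adds at most $N\sqrt\gamma$ to the expected error. Since $N\sqrt\gamma+2N^2\gamma\le\beta/2$, both claims follow. ∎

### A.3 Proof of Theorem 2

Set $\gamma=1/(\varepsilon n)$ and $\tau=240\varepsilon/L<\tau_\mu(\gamma)$. There is a 1-Lipschitz $f$ with median zero and $\mu(|f|>\tau)>\gamma$. After changing its sign if necessary, the sets $B_0=\{f\le0\}$ and $B_1=\{f>\tau\}$ satisfy $\mu(B_0)\ge1/2$ and $\mu(B_1)>\gamma/2$. With $a=\gamma/20$, define
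$$P_0=\mu(\cdot\mid B_0),\qquad P_1=(1-a)P_0+a\,\mu(\cdot\mid B_1).$$
Both belong to $\mathcal P(\mu)$. Let $\phi$ be $f/\tau$ clipped to $[0,1]$, and let
$$\mathsf A(x)=\mathbf 1\Big\{\sum_{i\le n}\phi(x_i)+\mathrm{Lap}\big(1/(240\varepsilon)\big)>1/(80\varepsilon)\Big\}.$$
This algorithm is $L$-metric-private, because $240\varepsilon/\tau=L$.

Under $P_0$ the sum is zero, so $\mathsf A$ outputs 1 with probability $e^{-3}/2<0.025$. Under $P_1$ the sum is binomial with mean $1/(20\varepsilon)\ge50$. It is at least $1/(40\varepsilon)$ except with probability $e^{-50/8}<0.002$. Hence $\mathsf A$ outputs 1 with probability greater than $0.97$.

An $(\varepsilon,\delta)$-DP algorithm changes by at most $\varepsilon+\delta\le2\varepsilon$ in total variation between neighbors. Samples of size at most $2n$ from $P_0$ and $P_1$ can be coupled to differ in at most $2na=1/(10\varepsilon)$ positions in expectation. The two output laws of $\mathsf A'$ are therefore at most $0.2$ apart. By the triangle inequality, one of the two simulation errors is at least $(0.945-0.2)/2>1/3$. ∎

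## B Proofs for Section 4

It suffices to consider a deterministic analyst. Let $\mathcal H_t$ be the set of histories of length $t$ consistent with this analyst.

Set $\nu=(T+1)e^{-k/4}\le\delta/10$, and note that $k\ge15$. Except with probability $\nu$, all the noise variables satisfy $|\xi_t|\le k/4$. On that event, $\mathsf{Run}$ answers round $t$ only if $H_t\le k$, and it does not halt while $H_t=0$.

### B.1 Comparing subflows

**Lemma 3.** *Let $U,V$ be subflows with $e^{-\omega}U\le V\le e^\omega U$, where $\omega=1/(3000k^2)$. Assume that $U(\emptyset)>0$, and that $U(h)>0$ implies $\sum_yU(hqy)>0$. Then, for every event $O$,*
$$\mathbb P(\mathsf{Run}(U)\in O)\le e\,\mathbb P(\mathsf{Run}(V)\in O)+2\nu .$$

*Proof.* Generate histories $h_0,\dots,h_T$ using the answer rule of $\mathsf{Run}(U)$, ignoring the halting rule. Along these histories, define
$$z_t=V(h_t)/U(h_t)\in I:=[e^{-\omega},e^\omega],\qquad E_t=H_t^U-H_t^V.$$
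Both $H_t^U$ and $H_t^V$ are determined by $h_{t-1}$, and
$$\mathbb E[z_t\mid h_{t-1}]=z_{t-1}\kappa_t^V/\kappa_t^U=z_{t-1}e^{E_t-E_{t-1}}.\tag{7}$$
The left side lies in $I$, so $|E_t-E_{t-1}|\le2\omega$.

Let $\alpha=19k$. For a sign $s\in\{-1,1\}$, put $\varphi(z)=1+s\alpha(z-1)$. On $I$, we have $1/2\le\varphi\le3/2$ and
$$\left|\frac{d\log\varphi}{d\log z}-s\alpha\right|=\alpha\,\frac{|z-\varphi(z)|}{\varphi(z)}\le8\alpha^2\omega\le1 .$$
Because $\varphi$ is affine, (7) gives
$$\mathbb E[\varphi(z_t)\mid h_{t-1}]\le\varphi(z_{t-1})\exp\big(s\alpha(E_t-E_{t-1})+|E_t-E_{t-1}|\big).$$
Since $U$ and $V$ are subflows, $H^U$ and $H^V$ are nondecreasing. Thus $|E_t-E_{t-1}|$ is at most the sum of their increments, and
$$\varphi(z_t)\exp(-s\alpha E_t-H_t^U-H_t^V)$$
is a nonnegative supermartingale. Its initial value is at most $3/2$.

Apply the maximal inequality at level $e^k/2$ for both signs. Except with probability $6e^{-k}\le\nu$, for all $t$,
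$$\alpha|E_t|\le k+H_t^U+H_t^V\le k+2H_t^U+|E_t| .$$
In particular, $|E_t|\le1/6$ while $H_t^U\le k$. One further round changes $E_t$ by at most $2\omega$. So, except with probability $2\nu$, the transcript of $\mathsf{Run}(U)$ satisfies $|E_t|\le1/5$ in every round, including the halting round.

Fix a transcript with this property and with $t$ answers. Its probability is $U(h_t)e^{H_t^U}/U(\emptyset)$ times the probability of its halting pattern. The first factor is at most $e^{2\omega+1/5}$ times the corresponding factor for $V$.

For the second factor, increase $\xi_0$ by $1/5$ and, if there is a halting round, increase its noise by $2/5$. This maps noise that produces the pattern for $U$ to noise that produces it for $V$. The density changes by a factor of at most $e^{3/5}$. The total ratio is at most $e^{4/5+2\omega}\le e$. ∎

**Lemma 4.** *Let $U,U'$ be subflows with $U(\emptyset)=1$ and $U'(\emptyset)>0$. Suppose that $\sum_{h\in\mathcal H_t}|U(h)-U'(h)|\le\eta$ for all $0\le t\le T$. Then*
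$$\|\mathsf{Run}(U)-\mathsf{Run}(U')\|_{\rm TV}\le\nu+3T^2e^{2k}\eta .$$

*Proof.* Use the same noise in both runs, and couple the answers optimally until the transcripts differ. A run halts when
$$\prod_{s\le t}\kappa_s<\zeta_t:=e^{-k/2-\xi_0+\xi_t}.$$
Abandon the coupling if it meets a threshold $\zeta_t<e^{-k}$. This has probability at most $\nu$.

For a history $h$ with next query $q$, put
$$\chi(h)=\frac{|U(h)-U'(h)|+\sum_y|U(hqy)-U'(hqy)|}{U(h)} .$$
The coupling reaches $h$ with probability at most $e^kU(h)$. The expected sum of $\chi$ over the rounds that it starts is therefore at most $2Te^k\eta$.

We have $|\kappa_t-\kappa_t'|\le\chi(h_{t-1})$. All these ratios lie in $[0,1]$, so the two products differ by at most $\sum_{s\le t}\chi(h_{s-1})$. Given the past, the density of $\zeta_t$ on $[e^{-k},\infty)$ is at most $e^k/2$. The halting decisions in round $t$ thus differ with probability at most $\frac12e^k\sum_{s\le t}\chi(h_{s-1})$.

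If both runs answer, then $\kappa_t\ge e^{-k}$. Their answers differ with probability at most $\chi(h_{t-1})/\kappa_t\le e^k\chi(h_{t-1})$. Summing over the rounds gives
$$(T/2+1)e^k\cdot2Te^k\eta\le3T^2e^{2k}\eta.\qquad∎$$

### B.2 Proof of Theorem 3

**Comparison with the subsampled mechanism.** Write $F=F_\emptyset$. Call $\pi\in\Pi$ *exposed* at $h$ if $p(h\mid x_\pi)>e\,p(h\mid x_{\pi'})$ for some $\pi'\in\Pi$ that differs from $\pi$ in one position. Let
$$b(h;x)=\frac1{|\Pi|}\sum_{\pi\text{ exposed}}p(h\mid x_\pi).$$

Let $|R|<J$ and $u\notin R$. In an injection that avoids $R$ and uses $u$, we can replace $u$ by any of at least $N_0-n-J=3n/\lambda$ unused users outside $R$. Each injection avoiding $R\cup\{u\}$ arises in this way at most $n$ times. Applying this count to the injections that are not exposed gives
$$F_R\le F_{R\cup\{u\}}+\frac{e\lambda}3F_{R\cup\{u\}}+b\le e^\lambda F_{R\cup\{u\}}+b .$$
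By iteration, $F\le e^{\lambda|R|}F_R+Je^{\lambda J}b$ whenever $|R|\le J$. Hence
$$F-Je^{5k}b\le W\le F.\tag{8}$$
No injection is exposed at the empty history, so $W(\emptyset;x)=1$.

**Privacy.** Let $x,x'$ differ at user $u$. Since
$$F_{R\cup\{u\}}(h;x)=F_{R\cup\{u\}}(h;x')\le F_R(h;x'),$$
we have $G_{j+1}(h;x)\le e^\lambda G_j(h;x')$. Using $a_{j+1}=e^\lambda a_j$ gives
$$W(h;x)\le e^{2\lambda}W(h;x')+a_0F(h;x).\tag{9}$$
Let $\Phi=F(\cdot\,;x)+F(\cdot\,;x')$, which is a flow of mass 2. Let $a=a_0/\lambda\le6000k^2e^{-5k}\le e^{-4k}$, and define
$$U=W(\cdot\,;x)+a\Phi,\qquad V=W(\cdot\,;x')+a\Phi .$$
By (9) and symmetry, $e^{-2\lambda}U\le V\le e^{2\lambda}U$. If $U(h)>0$, then $\Phi(h)>0$ by (8), and so $\sum_yU(hqy)>0$. Thus Lemma 3 applies.

By Lemma 4 with $\eta=2a$, the law of $\mathsf{Run}(U)$ is within $\nu+6T^2e^{-2k}\le2\nu$ of that of $\mathsf{Run}(W(\cdot\,;x))$. The same holds for $V$ and $x'$. Therefore $\mathsf{Run}(W)$ is $(1,\delta')$-DP, with
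$$\delta'=2\nu+2(1+e)\nu\le\delta.$$

Finally, running a $(1,\delta)$-DP algorithm on a uniformly random fraction $\vartheta$ of the users is $(\log(1+\vartheta(e-1)),\vartheta\delta)$-DP [3]. Here $\vartheta=N_0/N\le\varepsilon/2$, which proves the privacy claim.

**Utility.** Condition on the set of users kept. Suppose that, for every $t\le T$ and all $\pi,\pi'$ differing in one position,
$$\mathbb E\sum_{h\in\mathcal H_t}p(h\mid X_\pi)\,\mathbf 1\{p(h\mid X_\pi)>e\,p(h\mid X_{\pi'})\}\le\gamma'.\tag{10}$$
Then $\mathbb E\sum_{h\in\mathcal H_t}b(h;X)\le nN_0\gamma'$. By (8), Lemma 4 applies to $F$ and $W$ with a data-dependent $\eta$ satisfying $\mathbb E\eta\le TN_0^3e^{5k}\gamma'$.

Since $F$ is a flow, $\mathsf{Run}(F)$ halts with probability at most $\nu$. Without the halting rule, it has exactly the transcript law of $\mathsf A(X_\pi)$ for a uniform $\pi$. The expected simulation error is therefore at most
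$$2\nu+3T^3N_0^3e^{7k}\gamma'.\tag{11}$$

In case (a), replace $X$ by $\tilde X$ from Lemma 1, at cost $N\sqrt\gamma$. Apply Lemma 2 to the first $t$ rounds, with $j=1$ and with its parameter $\lambda$ equal to 1. This gives (10) with $\gamma'=\gamma$.

In case (b), we use [14, Lemma 14]. It concerns an item-level $(\varepsilon_0,\gamma)$-DP algorithm on $m$ items with finitely many outputs, where $\varepsilon_0$, $\gamma$ and $\varepsilon_0\sqrt{m\log(1/\gamma)}$ are sufficiently small. For independent i.i.d. inputs $Y,Y'$ with the same law, it states that
$$\mathbb E\sum_y\big(p(y\mid Y)-e^{\varepsilon'}p(y\mid Y')\big)_+=O(m\gamma),\qquad\varepsilon'=O\big(\varepsilon_0\sqrt{m\log(1/\gamma)}\big).$$
Apply this with the other $n-1$ users fixed, and choose $c$ so that $\varepsilon'\le1/2$. Since $P\,\mathbf 1\{P>eP'\}\le3(P-e^{1/2}P')_+$, we obtain (10) with $\gamma'=O(m\gamma)$.

We have $2\nu\le\delta/5$ and $e^{7k}\le e^7(20T/\delta)^{28}$. For a sufficiently large universal $C$, the bound (11), together with the cost $N\sqrt\gamma$ in case (a), is at most $\delta$. Averaging over the set of users kept completes the proof. ∎
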